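# Geometric convergence of undiscounted value iteration: a proof by rounding

Claude

*Autonomous unpublished manuscript*

## 0. Abstract

Schweitzer and Federgruen showed that in an undiscounted Markov decision problem with finitely many states and actions, value iteration converges geometrically whenever it converges, whatever the chain structure or periodicity. Zijm gave a shorter proof and a bound on the ultimate rate that is independent of the starting vector. We derive both results from one observation: rounding the error vector up and down to integers leaves only finitely many vectors to control, and the triangle inequality controls all of them. With $N$ states and smallest positive transition probability $\epsilon$, the error is eventually multiplied by at most $1-\epsilon^{2^N}$ every $2^N$ steps.

## 1. Introduction

Schweitzer and Federgruen [3] proved that convergence of undiscounted value iteration in a finite Markov decision problem is always geometric. The two later proofs closest to ours are the following.

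Zijm [4] reduces the problem, in two stages, to a recursion without rewards. He then treats the largest and the smallest component of the error separately. For each he constructs a sequence of sets of states, and shows that it dies out by repeating a cycle of policies to reach a contradiction. This gives contraction within $2^N$ steps, with constants independent of the starting vector.

Lins [2, Theorem 4.2 and Lemma 4.5] treats the wider class of piecewise affine nonexpansive maps in finite dimension. He shows that the set of points attracted to a given fixed point is closed, and applies compactness to an open cover. This gives no bound on the number of steps needed for contraction.

Our proof uses neither strategies nor compactness, and it treats both signs together. The new step is the rounding argument of Lemma 1. After a one-stage reduction, this lemma alone gives geometric convergence and a rate bound independent of the starting vector. Its estimate (5) is the one Lins uses to prove closedness; we apply it to a vector whose distance from the error is merely less than one. Lemma 2 serves only to put numbers on the constants. The counting of subsets used there is Zijm's idea. A related passage to $0$–$1$ vectors occurs in the Boolean abstractions of Akian, Gaubert and Hochart [1]. No result of these papers is assumed.

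Let $S=\{1,\dots,N\}$ be the state space and $K$ the finite action space. In state $i$, action $k$ earns the reward $r_i^k$ and leads to state $j$ with probability $p_{ij}^k$. From a given vector $v(0)$, value iteration computes

$$
v_i(n+1)=\max_{k\in K}\Big\{r_i^k+\sum_{j}p_{ij}^k\,v_j(n)\Big\},\qquad i\in S,\quad n=0,1,\dots \tag{1}
$$

We write $g^*$ for the maximal gain vector, $\epsilon$ for the smallest positive $p_{ij}^k$, and $\|\cdot\|$ for the sup-norm. Inequalities involving vectors are meant componentwise. In periodic problems $v(n)-ng^*$ may have no limit, so its convergence is a hypothesis.

**Theorem.** *Let $S$ and $K$ be finite, and suppose that $v(n)-ng^*$ converges to $w^*$. Put $e(n)=v(n)-ng^*-w^*$ and $m=2^N$. Then there is an $n_0$ such that*

$$
\|e(n+m)\|\le(1-\epsilon^m)\,\|e(n)\|\qquad\text{for all } n\ge n_0 .
$$

*Thus the convergence is geometric, and the ultimate rate satisfies*

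$$
\limsup_{n\to\infty}\|e(n)\|^{1/n}\le(1-\epsilon^m)^{1/m}<1 .
$$

The time $n_0$ may depend on $v(0)$ and on the rewards, but the bound on the rate does not. Section 2 contains the proof, which also yields the one-sided estimates of [4].

## 2. Geometric convergence by rounding

Assume that $e(n)\to0$. We first remove the rewards. Substituting $v(n)=ng^*+w^*+e(n)$ in (1) gives

$$
e_i(n+1)=\max_{k\in K}\Big\{c_i^k+n\,s_i^k+\sum_j p_{ij}^k\,e_j(n)\Big\}, \tag{2}
$$

where $c_i^k$ and $s_i^k$ do not depend on $n$. Let $K_i$ be the set of actions that attain this maximum for infinitely many $n$. If $k\in K_i$, then $c_i^k+ns_i^k\to0$ along those $n$, which forces $c_i^k=s_i^k=0$. Since $S$ and $K$ are finite, there is an $n_0$ from which on all maximizing actions in each state $i$ belong to $K_i$. Hence

$$
e(n+1)=Ue(n)\quad(n\ge n_0),\qquad\text{where}\quad (Ux)_i=\max_{k\in K_i}\sum_j p_{ij}^k\,x_j . \tag{3}
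$$

It remains to study the vectors $x$ with $U^nx\to0$, for an arbitrary operator $U$ of the form (3). Such an operator, and hence each of its powers, is monotone, positively homogeneous and nonexpansive:

$$
x\le y\ \Rightarrow\ Ux\le Uy,\qquad U(tx)=t\,Ux\quad(t\ge0),\qquad \|Ux-Uy\|\le\|x-y\| .
$$

In particular $U0=0$, and $\|U^nx\|$ is nonincreasing in $n$.

Let $Z$ be the set of those $z\in\{0,1\}^N\cup\{-1,0\}^N$ for which $\|U^nz\|<1$ for some $n$, and hence for all large $n$. This set is finite and contains $0$. We can therefore fix an $m\ge1$ such that

$$
\gamma:=\max_{z\in Z}\|U^mz\|<1 . \tag{4}
$$

**Lemma 1.** *Suppose that $U^nx\to0$ and $-b\le x\le a$, where $a,b\ge0$ are numbers. Then $-\gamma b\le U^mx\le\gamma a$. In particular, $\|U^mx\|\le\gamma\|x\|$.*

**Proof.** Scaling $x$, $a$ and $b$ by a common positive factor, we may assume $\|x\|<1$. Round $x$ componentwise to $\lceil x\rceil\in\{0,1\}^N$ and $\lfloor x\rfloor\in\{-1,0\}^N$. If $z$ is either rounding, then $\|z-x\|<1$, so

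$$
\|U^nz\|\le\|z-x\|+\|U^nx\|<1\qquad\text{for large } n. \tag{5}
$$

Thus both roundings lie in $Z$. Applying $U^m$ to $b\lfloor x\rfloor\le x\le a\lceil x\rceil$ gives

$$
-\gamma b\le b\,U^m\lfloor x\rfloor\le U^mx\le a\,U^m\lceil x\rceil\le\gamma a. \qquad\square
$$

Taking $x=e(n)$ we obtain

$$
\|e(n+m)\|\le\gamma\,\|e(n)\|,\qquad n\ge n_0, \tag{6}
$$

which is geometric convergence at a rate of at most $\gamma^{1/m}$. The constants depend only on $U$, and there are only finitely many choices of $K_1,\dots,K_N$. So the rate is bounded away from one uniformly in $v(0)$. The next lemma supplies the numerical values stated in the theorem.

**Lemma 2.** *In (4) one may take $m=2^N$, and then $\gamma\le1-\epsilon^m$.*

**Proof.** Fix $z\in Z$ and put $d_i(n)=1-|(U^nz)_i|\ge0$. Then $d(0)\in\{0,1\}^N$. If $z\ge0$, all $U^nz$ are nonnegative and

$$
d_i(n+1)=\min_{k\in K_i}\sum_j p_{ij}^k\,d_j(n).
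$$

If $z\le0$, the same holds with $\max$ in place of $\min$. In either case the positive components of $d(n)$ are at least $\epsilon^n$, by induction, and the support of $d(n)$ determines that of $d(n+1)$. There are only $2^N$ possible supports, so their sequence is periodic from $n=2^N$ on. Since $z\in Z$, the support equals $S$ for all large $n$, and therefore already for $n=m=2^N$. Hence $d(m)\ge\epsilon^m$, that is, $\|U^mz\|\le1-\epsilon^m$. $\square$

Inequality (6) and Lemma 2 prove the theorem.

Iterating Lemma 1 also gives the one-sided estimates of [4, Lemmas 1 and 2]. If $U^nx\to0$, then for $\ell=1,2,\dots$

$$
\max_i\,(U^{\ell m}x)_i\le\gamma^\ell\max_i x_i,\qquad \min_i\,(U^{\ell m}x)_i\ge\gamma^\ell\min_i x_i ,
$$

the first whenever $x$ has a positive component and the second whenever it has a negative one. Separate constants for the two sides are obtained by restricting (4) to $z\ge0$ or to $z\le0$. The numbers $\|U^nz\|$ are exactly the extremal $n$-step probabilities from which Zijm forms his constants $\alpha$ and $\beta$, so rounding loses nothing in the bound.

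Finally, we consider infinite action sets, the subject of the closing remark in [4]. Let $U$ be defined as in (3), with suprema over arbitrary nonempty sets $K_i$. Lemma 1 uses only the three displayed properties of $U$, so it holds with no further condition. Lemma 2 holds if the positive transition probabilities are bounded below by some $\epsilon>0$. Indeed, each sum in its proof is then either $0$ or at least $\epsilon^{n+1}$, so an infimum of such sums vanishes only when one of the sums does.

This extension concerns the recursion without rewards. For (1) itself, a lower bound on the positive probabilities cannot replace the finiteness of $K$. Let states 1 and 2 be absorbing, with rewards 1 and 0. In state 3, let the action $t\in[0,\tfrac12]$ earn $t$ and lead to states 1 and 2 with probabilities $\tfrac12-t^2$ and $\tfrac12+t^2$. All positive probabilities are at least $\tfrac14$. Yet $v(0)=0$ gives $v_3(n+1)=\tfrac n2+\tfrac1{4n}$ for $n\ge1$, so $v(n)-ng^*$ converges, but not geometrically.
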